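# Pairs or Nothing: When the Submodularity Graph Suffices for Pruning

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine when the ground set of a monotone submodular maximization problem can be pruned, with arbitrarily small loss, from function values on small sets. For every class of objectives, once a bounded number of outlying elements is allowed, there are only two possibilities. Either values on *pairs* suffice to shrink the $n$ elements to a set of size independent of $n$ that contains a $(1-\epsilon)$-optimal solution, or no fixed query size suffices to discard even half of them. One explicit obstruction separates the two cases. In the first case the pruning is deterministic and composable, and it works under a matroid and a knapsack constraint. For facility location and coverage functions of dimension $d$ and budget $k$, it keeps $(k/\epsilon)^{O(d/\epsilon)}$ elements, whereas *selecting* a good solution for coverage requires queries of size $2^{\Theta(d)}$ when $k\ge 2^d$. For coverage functions of unbounded dimension, both tasks require queries of size $\Theta(\sqrt k)$.

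## 1 Introduction

Summarizing a large dataset is commonly modeled as maximizing a submodular function. Let $V$ be a ground set of $n$ elements, write $+$ and $-$ for adding and removing an element, and let $f(v|S)=f(S+v)-f(S)$. Throughout, $f$ is normalized, monotone and submodular: $f(\emptyset)=0$, and $f(v|A)\ge f(v|B)\ge0$ whenever $A\subseteq B$. The feasible sets form a down-closed family $\mathcal I$ that contains all singletons and has no set larger than $k$. Unless stated otherwise, the constraint is $|S|\le k$. Put

$$\mathrm{OPT}(X)=\max\{f(S):S\subseteq X,\ S\in\mathcal I\},\qquad \mathrm{OPT}=\mathrm{OPT}(V).$$

The greedy algorithm obtains $(1-1/e)\mathrm{OPT}$ [18], but it keeps all $n$ elements and evaluates $f$ on sets of size up to $k$. A *pruning* algorithm first finds a small $V'\subseteq V$ with $\mathrm{OPT}(V')$ close to $\mathrm{OPT}$, so that any solver can be run on $V'$.

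Zhou, Ouyang, Chang, Bilmes and Guestrin [20] argued that discarding elements takes less information than choosing them, and that pairwise information should be enough. They introduced the *submodularity graph*, with edge weights $w_{uv}=f(v|u)-f(u|V-u)$, and deleted heads of light edges. Their guarantee needs a sampling assumption. Their size bound depends on a domination number of the graph, which is linear in $n$ even for disjoint unit sets that are each listed twice. This leaves the basic question open: for which objectives is pairwise information enough?

### 1.1 Main Contribution

An algorithm has *order $r$* if its only information about $f$ consists of the values $f(S)$ for $|S|\le r$ and the values $f(u|V-u)$. It may be randomized and computationally unbounded. Every method that works on the submodularity graph has order 2.

Our main result, Theorem 2, answers the question for every class of monotone submodular functions, for algorithms that tolerate a bounded number of outliers. The only obstruction is a large *bent set*: a set in which, given any $t\ge1$ of its elements, each further element still noticeably lowers the gain of every other. If bent sets have bounded size, order 2 gives $(1-\epsilon)$-pruning to a size independent of $n$. Otherwise no fixed order can even halve the ground set with arbitrarily small loss. So whenever some bounded order suffices, the submodularity graph does.

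The positive side rests on a new deletion rule. An element need not have a close neighbor to be removed. It is enough that many retained elements are about as far from each other as they are from it. We prove that this rule is safe, and that every long enough sequence of elements triggers it.

For standard summarization objectives we obtain quantitative bounds (Theorems 3–5). The table gives the order needed for coverage functions at a fixed small $\epsilon$, where pruning is to a size independent of $n$.

| Coverage functions | To prune | To select |
|---|---|---|
| VC dimension $d$, with $k\ge2^d$ | $2$ | $2^{\Theta(d)}$ |
| Unbounded VC dimension | $\Theta(\sqrt k)$ | $\Theta(\sqrt k)$ |

The separation proposed in [20] therefore holds in bounded dimension and disappears without it.

### 1.2 Related Work

Wei, Iyer and Bilmes [19] prune by comparing $f(v)$ with the values $f(u|V-u)$. Nath and Kuhnle [17] give constant-factor pruning, and Kuhnle [12] shows that $1-1/e$ is the best factor for general monotone functions with polynomially many queries. These last two works put no limit on the size of a query.

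Downie, Gharesifard and Smith [5] study selection from queries of size $r$. They show that the ratio is at most $r/k$ in general, and they analyze pairwise greedy rules under curvature assumptions. Linial and Nisan [15] determine how well such queries estimate the measure of one union. Our Theorem 4 adapts their polynomial method to hide a good solution among arbitrarily many elements. Coverage functions that agree on small sets also underlie the lower bound of [3] for optimization from samples.

Badanidiyuru, Kleinberg and Lee [2] give a fixed-parameter approximation scheme for coverage in bounded VC dimension; see [4, 14] for later versions. Manurangsi [16] gives an approximate kernel for biclique-free instances. These algorithms read the set system itself. Our deletion rule is a metric analogue of the sunflower reductions [6] used in such kernels, and keeping several disjoint bases is a familiar device in matroid kernels [10].

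For general objectives, constant-factor composable core-sets do not exist [11], and one-pass algorithms with small memory cannot beat $1/2$ [7]. Our algorithm attains $1-\epsilon$ in both settings on the classes we characterize, given the largest singleton value.

## 2 Width of a Submodularity Graph

Fix $\epsilon\in(0,1/2]$, and set

$$M=\max_{v\in V}f(v)>0,\qquad \delta=\frac{\epsilon M}{4k},\qquad \Delta(p,q)=\max\{f(p|q),f(q|p)\}.$$

Note that $0\le\Delta\le M\le\mathrm{OPT}$. The distance $\Delta$ can be read from the submodularity graph, since $f(v|u)=w_{uv}-w_{uu}$. Balls and diameters refer to $\Delta$, and balls have centers in $V$. A set is *$s$-separated* if all distances between its distinct elements exceed $s$.

**Definition 1.** For $C\subseteq V$, the *conflict graph* $H_C$ joins $p,q\in V$ when
$$\max\{f(p|C),f(q|C)\}<\Delta(p,q)-\delta .$$
The *width* of $f$ is the largest size of a clique in any $H_C$ with $|C|\le k$.

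Thus $p$ and $q$ conflict when $C$ explains both of them better than their distance suggests. The next lemma collects the facts about $\Delta$ that our algorithm relies on.

**Lemma 1.** *Let $f$ have width at most $N$. Let $|B|<k$ and $o\notin B$, and let $Q\subseteq V\setminus B$ be an $s$-separated set of $N+1$ elements.*

1. *Some $q\in Q$ has $f(q|B)\ge s-\delta$.*
2. *If $\Delta(o,q)\le s'$ for all $q\in Q$, then some $q\in Q$ has $f(B+q)\ge f(B+o)-(s'-s)-\delta$.*
3. *Every $q\notin B$ has $f(B+q)\ge f(B+o)-\Delta(o,q)$.*
4. *For every $x\ge0$, an $(x+\delta)$-separated subset of a ball of radius $x$ has at most $N$ elements. If all graphs $H_{\{a\}}$ are $N$-colorable, every ball of radius $x$ splits into $N$ sets of diameter at most $x+\delta$.*

*Proof.* For $|C|\le k$, the set $Q$ is not a clique of $H_C$, so some $q\in Q$ has $f(q|C)\ge s-\delta$. Taking $C=B$ gives (1). For every $q$,
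$$f(B+q)=f(B+o)+f(q|B+o)-f(o|B+q)\ge f(B+o)+f(q|B+o)-\Delta(o,q).$$
This gives (3), and taking $C=B+o$ gives (2). Finally, if $p,q$ are within $x$ of $a$ and $\Delta(p,q)>x+\delta$, then they are adjacent in $H_{\{a\}}$. This gives (4). ∎

Large width always comes from one kind of substructure.

**Definition 2.** Let $t\ge1$ and $\beta>0$. A set $Q$ of at least $t+2$ elements is *$(t,\beta)$-bent* if
$$f(q|S)-f(q|S+p)\ \ge\ \beta\max_{v\in Q}f(v)\ >\ 0$$
for all $S\subseteq Q$ with $|S|=t$ and all distinct $p,q\in Q\setminus S$.

The case $t=0$ is excluded because the graph records it. For example, $\min\{|S|,2\}$ and $\sqrt{|S|}$ have arbitrarily large bent sets, while $\min\{|S|,1\}$ has none. For the rank function of vectors over a fixed finite field, a $(t,\beta)$-bent set consists of distinct vectors in a space of dimension at most $t+1$, so its size is bounded.

**Lemma 2.** *For all $k,\epsilon$ there are $J$ and $\beta>0$ with the following property. For every $m$ there is $N$ such that each function of width greater than $N$ has a $(t,\beta)$-bent set of at least $m$ elements, for some $1\le t<J$.*

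Proofs that are not given in the text appear in the Appendix.

## 3 Pairwise Sparsification

We now give the pruning algorithm and the characterization. The algorithm takes an upper bound $N$ on the width as a parameter.

### 3.1 Pruning as Exchange

To discard an element, we must be able to replace it in every feasible set.

**Definition 3.** The constraint $\mathcal I$ is *guided* by a loopless matroid of rank $\rho$ on $V$, together with an ordering of $V$, if the following holds. Whenever $o\notin B$, $B+o\in\mathcal I$, and $o$ is in the span of a set $X$ of elements preceding $o$, some $q\in X\setminus B$ has $B+q\in\mathcal I$.

A matroid constraint guides itself in any order. An intersection of $\ell$ matroids of rank at most $k$, represented over one field, is guided in any order by the tensor products of the representing vectors, with $\rho\le k^\ell$. Indeed, reducing each factor modulo the span of $B$ is a linear map that vanishes exactly on the elements that cannot extend $B$. In both cases we may add a knapsack constraint by ordering the elements by increasing cost. From now on, spans, bases and flats refer to the guiding matroid.

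**Definition 4.** Given $X\subseteq V$ and $s\ge0$, put $Z_0=X$. For $j=0,\dots,N-1$, take a basis $I_j$ of $Z_j$ by a fixed rule, and let $Z_{j+1}$ consist of the elements of $Z_j$ at distance more than $s$ from every element of $I_j$. We say that $X$ *backs $o$ at scale $s$* if $o\in\mathrm{span}(Z_N)$.

**Lemma 3.** *Let all elements of $X$ precede $o$.*

1. *Suppose that $X$ backs $o$ at scale $s$, $o\notin B$ and $B+o\in\mathcal I$. Then there is an $s$-separated set $Q\subseteq X\setminus B$ of $N+1$ elements with $B+q\in\mathcal I$ for all $q\in Q$.*
2. *If $X$ does not back $o$ at scale $s$, there is a flat $F$ with $o\notin F$ such that $\rho N$ balls of radius $s$ cover $X\setminus F$.*

*Proof.* In (1), each of $I_0,\dots,I_{N-1},Z_N$ spans $o$. Choose one element from each by Definition 3. In (2), take $F=\mathrm{span}(Z_N)$ and the balls centered at the elements of $I_0,\dots,I_{N-1}$. ∎

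### 3.2 One-Pass Pruning

Let $T=\lceil5/\epsilon\rceil$. The algorithm first finds a scale $R(o)$ for the arriving element $o$. It then looks for replacements of $o$ at $T+1$ evenly spaced radii.

**Algorithm 1: Pairwise Sparsification**

**Input:** an ordered set $W\subseteq V$, and $N,\delta,T$. **Initialize:** $P\leftarrow\emptyset$.

For each $o\in W$, in order:

1. Let $R(o)$ be the least $R\in\{\delta,2\delta,4\delta,\dots\}$ such that $P$ does not back $o$ at scale $R$.
2. For $i=0,\dots,T$, set $s_i=iR(o)/T$ and $X_i=\{p\in P:\Delta(o,p)\le s_i+\delta\}$.
3. Discard $o$ if $o\in\mathrm{span}(X_0)$, or if $X_i$ backs $o$ at scale $s_{i-1}$ for some $1\le i\le T$.
4. Otherwise add $o$ to $P$.

**Output:** $P$.

Nothing is backed at a scale of $M$ or more, so $R(o)$ takes at most $\log_2(16k/\epsilon)$ values. The algorithm evaluates $f$ on $O(|W||P|)$ singletons and pairs. Its work per element is polynomial in $|P|,N,k$ and $1/\epsilon$.

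### 3.3 Analysis of Pairwise Sparsification

Partition $V$ arbitrarily, possibly into a single part. Run Algorithm 1 on each part with the same parameters, and let $V'$ be the union of the outputs. Assume that $f$ has width at most $N$.

Replacing a discarded element $o$ will cost about $R(o)/T$. The first lemma bounds the sum of these scales.

**Lemma 4.** *Every $O\in\mathcal I$ satisfies $\sum_{o\in O\setminus V'}R(o)\le\frac52\mathrm{OPT}$.*

The second shows that the retained elements can be covered efficiently at each radius.

**Lemma 5.** *Let $Y$ be a set of elements retained in one run, all with the same scale $R$. Put $s_i=iR/T$ and $h=\rho(\rho N+1)$.*

1. *$Y$ is covered by $h$ balls of radius $s_T$.*
2. *If $Y$ has diameter at most $s_i+\delta$, where $1\le i\le T$, it is covered by $h$ balls of radius $s_{i-1}$.*
3. *If $Y$ has diameter at most $\delta$, then $|Y|\le\rho$.*

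Together these give the guarantee.

**Theorem 1.** *Let $f$ have width at most $N$, and let $\mathcal I$ be guided by a matroid of rank $\rho$. Then*
$$\mathrm{OPT}(V')\ge(1-\epsilon)\mathrm{OPT},$$
*and each run retains at most $(T+2)^{(T+2)hN}\log_2(16k/\epsilon)$ elements. If all graphs $H_{\{a\}}$ are $N$-colorable, each run retains at most $\rho(2\rho^2N^2)^{T+1}\log_2(16k/\epsilon)$ elements.*

We turn to the converse. Given a bent set, we add $r$ elements that act like shares of a secret. Together they make one element of the bent set better than all the others, but no query of size $r$ reveals which one.

**Lemma 6.** *For all $r\ge2$, $t\ge1$ and $\beta>0$ there is $\epsilon_0>0$ with the following property. Let $Q$ be a $(t,\beta)$-bent set of $f$ with $|Q|\ge6$, whose singleton values differ by at most $\frac\beta8\max_{v\in Q}f(v)$. Let $k=r+1$. For every order-$r$ algorithm that keeps at most half of the elements, the restriction of $f$ to $Q$ has a monotone submodular extension by $r$ elements on which $\mathbb E\,\mathrm{OPT}(V')\le(1-\epsilon_0)\mathrm{OPT}$.*

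For a class $\mathcal F$, let $\mathcal F^{+c}$ consist of the normalized monotone submodular functions that become a restriction of a member of $\mathcal F$ when at most $c$ elements are deleted. We call the deleted elements *outliers*. The algorithm is not told which elements they are.

**Theorem 2.** *For every class $\mathcal F$ of normalized monotone submodular functions, the following are equivalent.*

**(a)** *For all $t\ge1$ and $\beta>0$, the $(t,\beta)$-bent sets of members of $\mathcal F$ have bounded size.*

**(b)** *For all $c,k,\epsilon$ there are $K$ and a deterministic order-2 algorithm with the following guarantee. For every $f\in\mathcal F^{+c}$ and every matroid constraint of rank at most $k$, with or without an additional knapsack constraint, it uses $O(nK)$ evaluations and returns $V'$ with $|V'|\le K$ and $\mathrm{OPT}(V')\ge(1-\epsilon)\mathrm{OPT}$.*

**(c)** *There is $r$ such that, for all $c,k,\epsilon$, some order-$r$ algorithm has the following guarantee under the constraint $|S|\le k$. For every $f\in\mathcal F^{+c}$ with $n$ large enough, it returns $V'$ with $|V'|\le n/2$ and $\mathbb E\,\mathrm{OPT}(V')\ge(1-\epsilon)\mathrm{OPT}$.*

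*Proof.* Assume (a). A large bent set remains bent when $c$ elements are deleted, so $\mathcal F^{+c}$ also satisfies (a). By Lemma 2 its members have bounded width, and Theorem 1 gives (b). Clearly (b) implies (c).

If (a) fails, there are arbitrarily large $(t,\beta)$-bent sets for some fixed $t,\beta$. In such a set all singleton values are within a factor $\beta$ of the largest. By the pigeonhole principle, there are arbitrarily large subsets that meet the hypothesis of Lemma 6. So (c) fails for every $r\ge2$, and hence also for smaller $r$. ∎

**Remarks.** Outliers are needed for the converse. Without them, the class consisting of the functions $\sqrt{|S|}$ can be pruned with no queries at all. The bound $K$ in (b) comes from Ramsey's theorem and is very large. Section 4 gives polynomial bounds for concrete objectives, as well as lower bounds that use no outliers.

### 3.4 Additional Improvements

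Theorem 1 already says that the outputs are composable core-sets. If the constraint is guided in every order, Algorithm 1 also admits the random probing used in [13, 20].

Let $K$ be the size bound of Theorem 1, and suppose that $n'$ elements are undecided. Draw $\min\{2K,n'\}$ of them in random order, query in parallel all pairs among these probes and $P$, and process the probes. Then query in parallel all pairs between $P$ and the undecided elements. Delete each element that step 3 would discard against the current or some earlier state of $P$.

The guarantee is unchanged. Its proof uses only that each retained element survived step 3 against its retained predecessors, and that each deleted element was discarded against a subset of the output.

Suppose that $n'>2K$, and let $D_i$ count the undrawn elements that cannot be deleted after $i$ probes. This count never increases, and probe $i+1$ is retained with conditional probability at least $D_i/n'$. At most $K$ probes are retained, so $\mathbb E D_{2K}\le n'/2$. The process therefore ends after $O(\log n)$ rounds with high probability, and makes $O(nK)$ queries in expectation.

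## 4 Summarization Objectives

### 4.1 Facility Location and Feature Based Functions

Let $\omega_{vu}\ge0$ be the affinity of element $v$ to a client or feature $u$ in a finite set $\mathcal U$. The *facility location* and *feature based* functions are, respectively,
$$f(S)=\sum_{u}\max_{v\in S}\omega_{vu}\qquad\text{and}\qquad f(S)=\sum_u\phi_u\Big(\sum_{v\in S}\omega_{vu}\Big),$$
where each $\phi_u$ is continuous, concave and nondecreasing with $\phi_u(0)=0$. The *dimension* of either function is the VC dimension of the sets $A_v=\{(u,y):0<y\le\omega_{vu}\}$.

A weighted coverage function is a facility location function whose dimension is at most the VC dimension of its set system. The dimension is at most $s$ if each element has at most $s$ nonzero affinities. It is $O(D)$ if affinities are a monotone function of Euclidean distance or inner product in $\mathbb R^D$.

For feature based functions, many copies of one feature vector can form a bent set. For these functions we therefore use a different distance, computed from the two feature vectors:
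$$\Delta(p,q)=\max\Big\{\sum_u\big(\phi_u(\omega_{pu})-\phi_u(\omega_{qu})\big)_+,\ \sum_u\big(\phi_u(\omega_{qu})-\phi_u(\omega_{pu})\big)_+\Big\}.\tag{1}$$

**Theorem 3.** *Facility location functions of dimension at most $d$, where $d\ge1$, satisfy condition (a) of Theorem 2. On these functions, under a rank-$k$ matroid and a knapsack constraint, Algorithm 1 with $N=\lfloor e(d+1)(16ek^2/\epsilon)^d\rfloor$ retains $(k/\epsilon)^{O(d/\epsilon)}$ elements per run, and $\mathrm{OPT}(V')\ge(1-\epsilon)\mathrm{OPT}$. The same size and value guarantees hold for feature based functions of dimension at most $d$, with the distance (1).*

Order 1 is not enough even when $d=1$. It cannot locate $k$ disjoint unit sets, each listed twice, among many copies of another unit set. For order 2, the exponent above is optimal up to a constant factor.

**Proposition 1.** *Let $d\ge4$ and $\epsilon\le1/20$, and let $k\ge11$ be prime. An order-2 algorithm with $\mathbb E\,\mathrm{OPT}(V')\ge(1-\epsilon)\mathrm{OPT}$ on all coverage functions of VC dimension at most $d$ must sometimes keep $k^{\Omega(d/\epsilon)}$ elements.*

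### 4.2 Coverage Functions of Unbounded Dimension

**Theorem 4.** *Let $n$ be a multiple of $2k$. For every order-$r$ algorithm that keeps at most $K$ elements, there is a coverage function on $n$ elements with*
$$\mathbb E\,\mathrm{OPT}(V')\le\Big(\frac{100r^2}{k}+\frac{4K}{n}\Big)\mathrm{OPT}.$$

Both terms are tight up to constants. A uniform sample retains a $K/n$ fraction of $\mathrm{OPT}$ in expectation. Linial and Nisan [15] show that the measures of all intersections of at most $r$ out of $k$ sets determine the measure of their union within a factor $O(k/r^2)$ for $r\le\sqrt k$, and within $1+O(e^{-2r/\sqrt k})$ for $r\ge\sqrt k$. An order-$r$ algorithm can select the $k$-set with the best resulting lower estimate.

A set system of infinite VC dimension realizes every coverage function, by placing weights on a shattered set. Consider, then, the weighted coverage problems drawn from any fixed set system. Either pairs suffice for pruning, or the required order is $\Theta(\sqrt k)$.

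### 4.3 Selection

A *selection* algorithm must output a feasible set. The order it needs grows exponentially with the dimension.

**Theorem 5.** *Consider coverage functions of VC dimension at most $d$.*

1. *The values on sets of size at most $2^{d+2}$ determine $f$ within this class, and hence determine an optimal solution.*
2. *If $k\ge2^d$, every order-$r$ selection algorithm has worst-case expected ratio $O(r2^{-d/2})$.*
3. *Already for $d=2$, every order-2 selection algorithm has worst-case expected ratio $O(k^{-1/4})$ for infinitely many $k$.*

## 5 Appendix

### 5.1 Proof of Lemma 2

Scale $f$ so that $M=1$. Put $J=\lceil4(k+1)/\delta\rceil$, $\tau=\delta/(8J)$ and $\beta=\delta/(4J)$.

Take a clique of $H_C$, where $|C|\le k$. Color each of its subsets $S$ of size at most $J+1$ by $\lfloor f(S)/\tau\rfloor$. The number of colors depends only on $k$ and $\epsilon$. If the clique is large enough, the hypergraph Ramsey theorem gives a subset $Q$ of size at least $\max\{m,J+1\}$ and numbers $b_i\ge0$ such that
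$$b_{|S|}\le f(S)<b_{|S|}+\tau\qquad(S\subseteq Q,\ |S|\le J+1).$$

Let $a_i=b_{i+1}-b_i$. Distances in $Q$ are at most $a_1+\tau$. Since $Q$ is a clique, $f(q|C)<a_1+\tau-\delta$ for all $q\in Q$. For $S\subseteq Q$ of size $J+1$, bounding one of the marginal gains by 1 gives
$$\sum_{i=1}^Ja_i\le f(S)\le f(C)+\sum_{q\in S}f(q|C)\le k+1+J(a_1+\tau-\delta)\le J\Big(a_1-\frac\delta2\Big).$$
Thus $a_i\le a_1-\delta/2$ for some $i\le J$, and so $a_t-a_{t+1}\ge\delta/(2J)$ for some $1\le t<J$. For $S\subseteq Q$ of size $t$ and distinct $p,q\in Q\setminus S$,
$$f(q|S)-f(q|S+p)\ge a_t-a_{t+1}-2\tau\ge\beta .$$
All singleton values in $Q$ therefore lie in $[\beta,1]$, and $Q$ is $(t,\beta)$-bent. ∎

### 5.2 Proof of Lemma 4

Start with $S=O$ and $G=\emptyset$. Process the elements $o\in O\setminus V'$ with $R(o)>\delta$ one at a time, keeping $S\in\mathcal I$ and $G\subseteq S\cap V'$.

When $o$ arrived, the retained elements backed it at scale $R(o)/2$. Lemma 3(1), with $B=S-o$, gives an $R(o)/2$-separated set of $N+1$ feasible replacements in $V'\setminus S$. By Lemma 1(1), applied to $G$, one of them satisfies $f(q|G)\ge R(o)/2-\delta$. Replace $o$ by $q$ in $S$, and add $q$ to $G$.

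The gains add up to $f(G)\le\mathrm{OPT}$. The remaining elements of $O\setminus V'$ have $R(o)=\delta$. Hence the sum of the scales is at most $2\mathrm{OPT}+2k\delta\le\frac52\mathrm{OPT}$. ∎

### 5.3 Proof of Lemma 5

For (2), let $o$ be the last element of $Y$ to arrive. At that time $Y-o\subseteq X_i$, and $X_i$ did not back $o$ at scale $s_{i-1}$. By Lemma 3(2), there is a flat $F$ with $o\notin F$ such that $Y\setminus F$ is covered by $\rho N+1$ balls of radius $s_{i-1}$, one of them centered at $o$.

The set $Y\cap F$ satisfies the same hypothesis. It has smaller rank than $Y$, because it does not span $o$. A set of rank zero is empty, so at most $\rho$ repetitions cover $Y$.

Part (1) follows in the same way, since $P$ did not back $o$ at scale $R=s_T$.

In (3), each element of $Y$ lies outside the span of its set $X_0$, which contains all earlier elements of $Y$. Thus $Y$ is independent. ∎

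### 5.4 Proof of Theorem 1

**Value.** Start with an optimal set $S=O$, and replace the elements $o\in O\setminus V'$ one at a time. Put $B=S-o$.

If $o\in\mathrm{span}(X_0)$, Definition 3 and Lemma 1(3) give a feasible replacement in $V'$ with loss at most $\delta$. Otherwise some $X_i$ backs $o$ at scale $s_{i-1}$. Then Lemma 3(1) and Lemma 1(2) give a feasible replacement in $V'$ with loss at most
$$(s_i+\delta-s_{i-1})+\delta=R(o)/T+2\delta .$$
By Lemma 4, the total loss is at most $\frac{5}{2T}\mathrm{OPT}+2k\delta\le\epsilon\,\mathrm{OPT}$.

**Size.** Fix a run and a scale $R$. Color each pair of retained elements of that scale by the interval that contains its distance, among
$$[0,\delta],\quad(s_0+\delta,s_1+\delta],\quad\dots,\quad(s_{T-1}+\delta,s_T+\delta],\quad(s_T+\delta,\infty).$$
A monochromatic set of the first color has at most $\rho$ elements by Lemma 5(3). Any other monochromatic set is $(s_j+\delta)$-separated for the left endpoint $s_j+\delta$ of its interval, and Lemma 5 covers it by $h$ balls of radius $s_j$. By Lemma 1(4) it has at most $hN$ elements. The standard Ramsey bound for $T+2$ colors leaves at most $(T+2)^{(T+2)hN}$ elements of this scale.

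In the colorable case, apply Lemma 5 and the splitting statement of Lemma 1(4) alternately. The elements of scale $R$ split into $hN$ sets of diameter at most $s_T+\delta$. Each of these splits into $hN$ sets of diameter at most $s_{T-1}+\delta$, and so on. We end with $(hN)^{T+1}$ sets of size at most $\rho$, and $hN\le2\rho^2N^2$.

Multiplying by the number of scales gives both bounds. ∎

### 5.5 Proof of Lemma 6

Scale so that $\max_{v\in Q}f(v)=1$. For $z\in Q$ and $S\subseteq Q$, define
$$\psi_z(S)=\frac\beta2\,(t+1-|S|)_+\Big(1+\frac{\mathbf 1[z\in S]}{t+1}\Big),\qquad \psi_0=\psi_z(\emptyset)=\frac{\beta(t+1)}2 .$$
The function $\psi_z$ is nonincreasing. Its second difference
$$\psi_z(S+p+q)-\psi_z(S+p)-\psi_z(S+q)+\psi_z(S)$$
equals $0$ or $-\beta/(2t+2)$ when $|S|<t$. It equals $\psi_z(S)\le\beta$ when $|S|=t$, and it vanishes when $|S|>t$. Since $Q$ is bent, the second differences of $f$ at $|S|=t$ are at most $-\beta$. Hence $f+\psi_z$ is submodular on $Q$.

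Add a set $D$ of $r$ new elements and put $L=\psi_0+2$. For $S\subseteq Q$ and $E\subseteq D$, define
$$g_z(S\cup E)=f(S)+L|E|-\mathbf 1[E=D]\,\big(\psi_0-\psi_z(S)\big).$$
All second differences of $g_z$ are nonpositive:

- For two elements of $Q$, they are those of $f$ or of $f+\psi_z$.
- For two elements of $D$, they are $0$ or $\psi_z(S)-\psi_0$.
- For an element of $D$ and an element $q\in Q$, they are $0$ or $\psi_z(S+q)-\psi_z(S)$.

Given all other elements, the gain of $q\in Q$ is $f(q|Q-q)\ge0$, and the gain of an element of $D$ is 2. So $g_z$ is monotone and submodular. Neither these gains nor the values on sets of size at most $r$ depend on $z$.

The feasible set $D+z$ has value
$$v^*=rL+f(z)-\psi_0+\psi_z(\{z\}),\qquad (r-1)L+2+\frac\beta2\le v^*\le rL+1 .$$
For $q\ne z$ we have $\psi_z(\{z\})-\psi_z(\{q\})=\beta t/(2t+2)\ge\beta/4$, and so $g_z(D)\le g_z(D+q)\le v^*-\beta/8$. A feasible set that does not contain $D$ has value at most $(r-1)L+2$. Thus $\mathrm{OPT}=v^*$, and discarding $z$ loses at least $\beta/8$.

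The distribution of the algorithm's output does not depend on $z$. The output has at most $(|Q|+r)/2$ elements. If it contains $D$, it therefore contains at most half of $Q$. If it does not contain $D$, it also loses at least $\beta/8$. So for some $z$ the loss is at least $\beta/8$ with probability at least $1/2$. Take $\epsilon_0=\beta/(16(rL+1))$. ∎

### 5.6 Proof of Theorem 3

We use Haussler's packing theorem [9]. For a probability measure $\pi$, a family of VC dimension at most $d$ whose distinct members satisfy $\pi(A\triangle A')\ge\gamma$ has at most $e(d+1)(2e/\gamma)^d$ members.

Apply this to a maximal $\delta/2$-packing. It follows that for every measure $\pi$ of total mass at most $kM$, the set $V$ splits into at most $N$ classes within which $\pi(A_p\triangle A_q)\le\delta$.

**Gains as measures.** For both objectives there are measures $\mu=\mu_B+\nu_B$ on $\mathcal U\times(0,\infty)$, with $\mu$ independent of $B$, such that:

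- $f(v|B)=\mu_B(A_v)$ for $v\notin B$;
- $\nu_B$ has total mass at most $f(B)$;
- $\Delta(p,q)=\max\{\mu(A_p\setminus A_q),\mu(A_q\setminus A_p)\}$.

For facility location, let $\mu$ be Lebesgue measure on each ray, and let $\nu_B$ be its restriction to $\bigcup_{b\in B}A_b$.

For feature based functions, put $c_u=\sum_{b\in B}\omega_{bu}$. Give $\mu$ the density $\phi_u'(y)$ and $\mu_B$ the density $\phi_u'(c_u+y)$. Concavity gives $\nu_B\ge0$. The mass bound follows from
$$\int_0^Y\big(\phi_u'(y)-\phi_u'(c_u+y)\big)\,dy=\phi_u(Y)-\phi_u(c_u+Y)+\phi_u(c_u)\le\phi_u(c_u).$$

**Pruning.** The distance $\Delta$ is symmetric, vanishes on the diagonal and is at most $M$. Beyond this, the proof of Theorem 1 uses only the conclusions of Lemma 1, so we verify them, including the splitting statement. For $p,q$ in one class, name them so that $E=A_q\setminus A_p$ has $\mu(E)=\Delta(p,q)$. We have $\pi(E)\le\delta$.

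1. Take $\pi=\nu_B$. Two elements of $Q$ share a class, and $f(q|B)\ge\mu(E)-\pi(E)\ge s-\delta$.
2. Take $\pi=\nu_B+\mu_B|_{A_o}$, whose mass is at most $f(B+o)\le kM$. Two elements of $Q$ share a class, and $\mu_B(A_q\setminus A_o)\ge\mu(E)-\pi(E)\ge s-\delta$. Also $\mu_B(A_o\setminus A_q)\le s'$. Subtracting gives $f(q|B)-f(o|B)\ge s-\delta-s'$.
3. We have $f(o|B)-f(q|B)\le\mu(A_o\setminus A_q)\le\Delta(o,q)$.
4. Take $\pi=\mu|_{A_a}$. If $p,q$ share a class and lie within $x$ of $a$, then $\Delta(p,q)\le\mu(A_q\setminus A_a)+\pi(E)\le x+\delta$.

The second size bound of Theorem 1, with $\rho=k$, is $(k/\epsilon)^{O(d/\epsilon)}$.

**Bent sets.** Let $Q$ be $(t,\beta)$-bent for a facility location function. Fix $a\in Q$ and a set $S_0\subseteq Q-a$ of size $t-1$. For any two further elements $p,q\in Q$,
$$\mu\big((A_q\setminus A_p)\cap A_a\big)\ge f(q|S_0+p)-f(q|S_0+p+a)\ge\beta\mu(A_a)>0 .$$
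Haussler's theorem, applied on $A_a$, gives $|Q|\le t+e(d+1)(2e/\beta)^d$. ∎

### 5.7 Proof of Proposition 1

In this and the following lower bounds, we list every set twice after constructing the instance. This makes all values $f(u|V-u)$ zero, and it changes neither the optimum nor the VC dimension.

**Construction.** Put $t=\lfloor(d-1)/3\rfloor$ and $L=\lfloor1/(10\epsilon)\rfloor-1$. For $a\in\mathbb F_{k^t}$, regard $(1,a,a^2)$ as a vector in $\mathbb F_k^{3t}$, and let $h_a$ be the corresponding linear functional. Any three of these functionals are linearly independent.

Take a complete tree of depth $L$ in which the edges below each internal node are labeled by $\mathbb F_{k^t}$. Each internal node carries its own copy of $\mathbb F_k^{3t}$, and each leaf its own copy of $\mathbb F_k^3$. Every copy has the uniform measure of mass 1.

There is one set for each leaf $\lambda$ and each $j\in\mathbb F_k$. At an internal node that the path to $\lambda$ leaves along edge $a$, it covers $\{h_a=j\}$. At $\lambda$ it covers the plane through the origin with normal $(1,j,j^2)$. At one secret leaf the normal is $(1,j,0)$ instead. Any two normals at a leaf are independent, so the values on pairs do not depend on the secret leaf.

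**Dimension.** A shattered set $Z$ lies inside one of our sets, and hence on one path. Let $v$ be the deepest node that meets $Z$. The points of $Z$ at $v$ are affinely independent and lie in a hyperplane, so there are at most $3t$ of them. A set that contains one of these points passes through $v$, and so contains all or none of the points of $Z$ above $v$. Hence $|Z|\le3t+1\le d$.

**Gap.** The $k$ sets of the secret leaf have value at least $L+1-1/k$, and $\mathrm{OPT}\le L+1$.

Now take $k$ distinct sets that avoid the secret leaf. At each internal node, group the sets passing through it by their next edge. At a leaf, use groups of size one. A group of size $m$ is contained in an event of probability $m/k$ that depends on one functional, and the events at a node are 3-wise independent.

Let $e_1,e_2,e_3$ be the elementary symmetric sums of these probabilities. Since $e_1\le1$ and $3e_3\le e_1e_2$, Bonferroni's inequality bounds the mass covered at the node by
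$$e_1-e_2+e_3\le e_1-\tfrac23e_2 .$$
Over all nodes, the $e_1$ sum to $L+1$. The $e_2$ sum to $\binom k2/k^2$, because each pair of sets is split at exactly one node. The value is therefore at most $L+1-(k-1)/(3k)\le\mathrm{OPT}-1/5$. By monotonicity, the same bound holds for fewer than $k$ sets.

An algorithm that always keeps fewer than $k^{tL}/2$ elements misses some choice of secret leaf with probability greater than $1/2$. Its expected relative loss then exceeds $1/(10(L+1))\ge\epsilon$. ∎

### 5.8 Proof of Theorem 4

Assume $k\ge8r^2$, since otherwise the claim is trivial. Take $m=n/(2k)$ groups of $k$ elements, and let $s_g$ be the number of elements of $S$ in group $g$. For $x\in[0,1]^m$, put
$$\kappa_x(S)=1-\prod_g(1-x_g)^{s_g}.$$
This is the probability that $S$ meets a random subset of the elements, so it is a coverage function.

**Interpolation weights.** For $1\le i\le r$, let
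$$\theta_i=\frac{(2i-1)^2}{8r^2}\in\Big[\frac1k,\frac12\Big),\qquad \ell_i=\prod_{j\le r,\ j\ne i}\frac{\theta_j}{\theta_j-\theta_i}.$$
Every polynomial $\Pi$ of degree less than $r$ satisfies $\Pi(0)=\sum_i\ell_i\Pi(\theta_i)$. The product formula $\cos(\pi x/2)=\prod_{j\ge1}(1-x^2/(2j-1)^2)$ gives
$$\frac1{|\ell_i|}\ge\prod_{j\ge1,\ j\ne i}\Big|1-\frac{(2i-1)^2}{(2j-1)^2}\Big|=\frac{\pi(2i-1)}4,$$
where the inequality holds because the factors with $j>r$ lie in $(0,1)$.

Put $\sigma_i=\ell_i/(\theta_i+1/k)$ and $Z=\sum_i\sqrt{|\sigma_i|}$. We have $|\sigma_i|\le32r^2/(\pi(2i-1)^3)$ and $\sum_{i\ge1}(2i-1)^{-3/2}<1.7$. Hence $Z^2\le30r^2$.

**The functions.** Let $y_1,\dots,y_m$ be independent. Each equals $0$ with probability $1/2$, and equals $1+1/(k\theta_i)\le2$ with probability $\sqrt{|\sigma_i|}/(2Z)$. Define
$$f_0=\sum_i2Z\sqrt{|\sigma_i|}\;\mathbb E\,\kappa_{\theta_iy}.$$
This is a nonnegative combination of functions $\kappa_x$, of total weight $2Z^2\le60r^2$.

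Fix a secret group $z$. Let $F(\theta,a)=\mathbb E\,\kappa_x$, where $x_z=a$ and $x_g=\theta y_g$ for $g\ne z$. Expanding over $y_z$ shows that $f_0$ contains $F(\theta_i,\theta_i+1/k)$ with weight $|\sigma_i|$, and $F(\theta_i,0)$ with weight $Z\sqrt{|\sigma_i|}\ge|\sigma_i|$. Therefore
$$f_z=f_0-\sum_i\sigma_i\big[F(\theta_i,\theta_i+1/k)-F(\theta_i,0)\big]+kF(0,1/k)$$
is again a coverage function. The middle term only moves weight, so the first two terms together lie between $0$ and $60r^2$. The last term equals $k(1-(1-1/k)^{s_z})$. Thus
$$f_z(S)\le60r^2+s_z,\qquad \mathrm{OPT}\ge(1-1/e)k.\tag{2}$$

**Small sets reveal nothing.** If $|S|\le r$, the value of $F(\theta,\theta+1/k)-F(\theta,0)$ on $S$ is
$$\big(1-(1-\theta-1/k)^{s_z}\big)\prod_{g\ne z}\mathbb E(1-\theta y_g)^{s_g}=(\theta+1/k)\,\Pi(\theta),$$
for a polynomial $\Pi$ of degree less than $r$. Since $F(0,0)=0$,
$$f_z(S)-f_0(S)=\Pi(0)-\sum_i\ell_i\Pi(\theta_i)=0 .$$

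After every set is listed twice, the algorithm's information is independent of $z$. For some $z$, it keeps at most $K/m=2kK/n$ elements of group $z$ in expectation. Now (2) gives the claim. ∎

### 5.9 Proof of Theorem 5

**(1)** We use the argument of Frankl and Pach [8]. Write $f(S)=\sum_Ym_Y\mathbf 1[Y\cap S\ne\emptyset]$, summing over nonempty $Y\subseteq V$. The support of $m$ lies in the dual set system, whose VC dimension is at most $d^*=2^{d+1}-1$ [1].

Suppose that two such functions agree on all sets of size at most $r=2^{d+2}=2d^*+2$. Let $\lambda$ be the difference of their weights, and choose $\lambda_\emptyset$ so that $\sum_Y\lambda_Y=0$. By inclusion–exclusion, $\hat\lambda(S)=\sum_{Y\supseteq S}\lambda_Y$ vanishes for $|S|\le r$.

If $\lambda\ne0$, take a minimal $S$ with $\hat\lambda(S)\ne0$. Then $|S|>r$, and every $A\subseteq S$ satisfies
$$\sum_{Y:\,Y\cap S=A}\lambda_Y=\pm\hat\lambda(S)\ne0 .$$
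So the support of $\lambda$ shatters $S$. But by the Sauer–Shelah lemma, this support has at most $1+2\sum_{i\le d^*}\binom ri<2^r$ traces on any $r$ elements. This is a contradiction.

**(2)** We may assume $r\le2^{d/2}/16$. Put $k_0=\lfloor r2^{d/2}\rfloor$ and $m=\lfloor2^{d/2}/(2r)\rfloor$, so that $8r^2\le k_0\le k$. Take $\lfloor k/k_0\rfloor$ copies of the instance of Section 5.8 on disjoint universes, each with $m$ groups of size $k_0$ and an independent uniform secret group.

Each copy has at most $mk_0\le2^{d-1}$ distinct sets. A shattered set lies within one copy, so the VC dimension is at most $d$. By (2), $\mathrm{OPT}\ge(1-1/e)k/2$. The output is independent of the secret groups, so its expected value is at most $60r^2k/k_0+k/m=O(r2^{-d/2})\,k$.

**(3)** Let $q$ be prime, and put $k=q^2+q+1$ and $m=\lceil\sqrt q\rceil$. Take $m$ groups of $k$ sets on disjoint universes. In one uniformly chosen group, the sets share one point and have $q$ private points each. In every other group, they are the lines of a projective plane of order $q$.

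All sets have $q+1$ points, and any two in a group share exactly one point. So the VC dimension is at most 2, and values on pairs do not reveal the chosen group. We have $\mathrm{OPT}\ge kq$, while the output has expected value at most $mk+(q+1)k/m=O(k\sqrt q)$. ∎
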